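# Minimax Calibration of Learned Predictors for Strongly Mixing Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal methods for time series, such as EnbPI and split conformal prediction, fit a predictor and widen it by an empirical quantile of its residuals. Under strong mixing, the guarantee for EnbPI requires a consistent predictor. We drop consistency and determine the optimal coverage error. Let the mixing coefficients be $O(k^{-a})$ with $a>1$, and let $T$ residuals be available. An arbitrary learner chooses among $N$ predictors, where $\log_2N\sim\gamma^2\frac a2(\log_2T)^2$ and $0<\gamma<1$. The minimax error in long-run coverage is then
$$T^{-\frac12\sqrt{1-\gamma^2}+o(1)},$$
and a tuning-free rule based on medians of block quantiles attains it. The empirical quantile has exact exponent $\min\{1-\gamma,\frac12\sqrt{1-\gamma^2}\}$, so it is optimal if and only if $\gamma\le3/5$. In contrast with $\beta$-mixing, data splitting does not remove the cost of learning: it improves neither exponent. The proofs rest on a Fuk–Nagaev inequality whose polynomial term does not grow with the number of functions, and whose second term has an exact, non-convex rate function.

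**Keywords:** conformal prediction, time series, strong mixing, minimax rates, deviation inequalities

## 1. Introduction

A prediction interval for a time series is usually built in two steps. A learner produces a predictor $\hat f$, and a calibration rule turns recent residuals into a half-width. For exchangeable data, held-out calibration gives coverage however poor $\hat f$ is. This independence from the quality of the model is the main appeal of conformal prediction.

Xu and Xie (2021) introduced EnbPI for dependent data. For strongly mixing errors with summable coefficients, they bound its coverage gap by a multiple of
$$(\log T/T)^{1/3}+\delta_T^{2/3},$$
where $\delta_T$ measures how well $\hat f$ estimates the true regression function. The second term need not vanish for a misspecified or overfitted model. Their analysis therefore leaves three questions. How accurately can an arbitrary learned predictor be calibrated under strong mixing? Is the empirical quantile the right rule? Does holding out the calibration data help? We answer all three for polynomial mixing rates, measuring a learner by the number of predictors it can output.

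### 1.1 Contributions

- We find the minimax exponent of the long-run coverage error over all calibration rules. We give a rule that attains it without knowing the mixing rate or the number of predictors (Theorem 1).
- We find the exact exponent of the empirical quantile. It has a phase transition, beyond which this rule loses a power of $T$. Both lower bounds hold even when the learner never sees the calibration sample (Theorem 2).
- For coverage at a prescribed time, we show that the sharp replacement for $\delta_T^{2/3}$ is $\sqrt N\,T^{-a}$ (Theorem 3).
- We prove that outside one rare event, which depends only on the process, the sums of every bounded function have lognormal tails. We determine the exact rate function (Theorem 4).

Section 2 gives the setting and the algorithm. Section 3 states the results and sketches the argument. Section 4 concludes, and Appendix A contains the proofs.

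### 1.2 Literature review

Like Xu and Xie (2021), Chernozhukov et al. (2018) combine strong mixing with a consistent estimator. Zhai et al. (2026) replace mixing by functional dependence and also assume consistency. Ramos et al. (2026) impose mixing directly on the scores. Jiang et al. (2026) adapt the jackknife to time series. Under the stronger condition of $\beta$-mixing, Oliveira et al. (2024) and Barber and Pananjady (2025) prove that split conformal prediction is approximately valid for every learner. Their arguments decouple past and future in total variation, which strong mixing does not allow.

For one bounded function, the Fuk–Nagaev inequality of Rio (2017, Chapter 6) bounds the probability of a deviation of size $T^s$, $s>1/2$, by $O(T^{1-(1+a)s})$. A union bound over $N$ functions is uninformative once $N\ge T^a$. Moment methods likewise trade the mixing exponent against the size of the class (Andrews and Pollard, 1994; Scholze and Steland, 2024). Larger classes can be handled under geometric strong mixing (Merlevède et al., 2009) or under $\beta$-mixing (Deb and Mukherjee, 2024).

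Several of our tools have earlier sources. Bradley (1990) showed that strong mixing amounts to $\rho$-mixing outside small sets, and Grothendieck's inequality was applied to measures of dependence by Bradley et al. (1987). Our Lemma A.1 is a quantitative form of that principle. Halving arguments are standard for $\rho$-mixing sums (Shao, 1995), and squaring a failure probability goes back to Hoffmann-Jørgensen (1974). The factor $\sqrt N$ appears in the coupling theorem of Bradley (1983). Our algorithm uses the median-of-means and interval-intersection devices described by Devroye et al. (2016).

## 2. Problem Setup and Algorithm

### 2.1 Data and objective

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary with real $Y_t$, and fix a level $\alpha\in(0,1)$. A *learner* outputs a predictor $\hat f$. It may use any part of the series, as well as independent randomness. We call it *split* if the only data it uses are $(Z_t)_{t\le0}$.

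The calibration residuals are $\hat\epsilon_t=|Y_t-\hat f(X_t)|$, $1\le t\le T$. A *calibration rule* is any function $\hat q$ of these residuals, possibly randomized. It gives the interval
$$\widehat C(x)=[\hat f(x)-\hat q,\ \hat f(x)+\hat q].$$
The empirical $p$-quantile of a sample is the smallest $q$ at which its empirical distribution function is at least $p$. The *empirical quantile rule* takes $p=1-\alpha$.

For a fixed predictor $f$, let $F_f(q)=P(|Y_0-f(X_0)|\le q)$. Our main criterion is
$$\Delta=|F_{\hat f}(\hat q)-(1-\alpha)|.$$
Under the assumptions of Section 3, the ergodic theorem identifies $F_{\hat f}(\hat q)$ with the limiting fraction of future responses covered by $\widehat C$. For independent data it is the training-conditional coverage of Vovk (2012). We also study the marginal coverage $P(Y_{T+1}\in\widehat C(X_{T+1}))$.

### 2.2 Algorithm

**Algorithm 1 (multiscale block-median calibration).** For each power of two $m\in[\log^3T,\,T/2]$:

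1. Cut the residuals into consecutive blocks of length $m$. Keep the first $\lfloor T/(2m)\rfloor$ odd-numbered blocks.
2. Put $\delta_m=m^{-1/2}\log T$. In each retained block, compute the empirical quantiles at levels $1-\alpha-\delta_m$ and $1-\alpha+\delta_m$.
3. Let $\mathcal I_m$ be the closed interval from the median of the lower quantiles to the median of the upper quantiles.

Intersect the intervals $\mathcal I_m$ in increasing order of $m$. Return the midpoint of the last nonempty intersection.

We take $T$ large enough that all these levels lie in $(0,1)$. The rule needs only the residuals and $\alpha$, and it never refits the model.

## 3. Theoretical Analyses

### 3.1 Coverage guarantees

For $\sigma$-fields $\mathcal A,\mathcal B$, let
$$\alpha(\mathcal A,\mathcal B)=\sup_{E\in\mathcal A,\,E'\in\mathcal B}|P(E\cap E')-P(E)P(E')|.$$
Let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between square-integrable variables measurable with respect to $\mathcal A$ and $\mathcal B$. For a stationary sequence, $\alpha_k$ and $\rho_k$ denote these coefficients between times $\le0$ and times $\ge k$.

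**Assumption 1 (data regularity).** The sequence $(Z_t)$ satisfies $\alpha_k\le Kk^{-a}$ for all $k\ge1$, where $K>0$ and $a>1$ are fixed.

**Assumption 2 (model size).** The learner takes values in a fixed family $\{f_1,\dots,f_N\}$, and each $F_{f_i}$ is continuous.

Nothing is assumed about the accuracy of any $f_i$, or about how the learner chooses. An *instance* is a process, a family and a learner satisfying both assumptions. Instances may change with $T$. Logarithms are natural unless marked otherwise. Put $c_a=a/(2\log2)$. In Theorems 1 and 2,
$$\frac{\log N}{\log^2T}\longrightarrow c_a\gamma^2,\qquad 0<\gamma<1,$$
and
$$\psi_*=\tfrac12\sqrt{1-\gamma^2},\qquad \psi=\min\{1-\gamma,\ \psi_*\}.$$

**Theorem 1 (minimax coverage error).** Let $\varepsilon>0$.

(i) Algorithm 1 satisfies $P(\Delta>T^{-\psi_*+\varepsilon})\to0$, uniformly over all instances.

(ii) For every sequence of calibration rules, even one that knows $K$, $a$ and $N$, there are instances with split learners such that $P(\Delta>T^{-\psi_*-\varepsilon})\ge\frac12-o(1)$.

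**Theorem 2 (the empirical quantile).** Let $\varepsilon>0$ and use the empirical quantile rule.

(i) $P(\Delta>T^{-\psi+\varepsilon})\to0$, uniformly over all instances.

(ii) There are instances with split learners such that $P\big(F_{\hat f}(\hat q)<1-\alpha-T^{-\psi-\varepsilon}\big)\to1$.

Thus the empirical quantile has the optimal exponent exactly when $\gamma\le3/5$.

Coverage at a prescribed time tolerates far fewer predictors.

**Theorem 3 (marginal coverage).** For the empirical quantile rule, let $G(T,N)$ be the supremum of $|P(Y_{T+1}\in\widehat C(X_{T+1}))-(1-\alpha)|$ over instances with split learners. There are $c,C>0$, depending only on $K,a,\alpha$, such that for all large $T$ and all $N\ge2$,
$$c\min\{1,\sqrt N\,T^{-a}\}-T^{-1}\ \le\ G(T,N)\ \le\ C\big(\sqrt N\,T^{-a}+T^{-1/3}\big).$$
In particular, $G(T,N)\to0$ if and only if $N=o(T^{2a})$.

### 3.2 A sharp deviation inequality

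Define
$$H(s)=\min\{s^2,\ 1-4(1-s)^2\},\qquad \tfrac12\le s\le1.$$
This function is strictly increasing, its branches meet at $s=3/5$, and $H(1-\psi)=\gamma^2$. Write $S_T(g)=\sum_{t=1}^T(g(Z_t)-Eg(Z_0))$.

**Theorem 4.** Fix $s\in(\frac12,1)$ and $\varepsilon>0$.

(i) Under Assumption 1, for $T\ge T_0(K,a,s,\varepsilon)$, there is an event $A$ with $P(A^c)\le T^{1-(1+a)s+\varepsilon}$ such that every measurable $[0,1]$-valued function $g$ satisfies
$$P\big(A\cap\{|S_T(g)|\ge T^s\}\big)\le e^{-(c_aH(s)-\varepsilon)\log^2T}.$$
Consequently, for any $N$ such functions,
$$P\Big(\max_{i\le N}|S_T(g_i)|\ge T^s\Big)\le T^{1-(1+a)s+\varepsilon}+Ne^{-(c_aH(s)-\varepsilon)\log^2T}.$$

(ii) For $N=\lfloor e^{(c_aH(s)+\varepsilon)\log^2T}\rfloor$, there are processes satisfying Assumption 1 and $N$ indicator functions for which the probability on the left tends to one.

### 3.3 Remarks

**Remark 1 (two mechanisms).** A learner can distort its calibration residuals in two ways. It can choose a predictor whose residuals are strongly biased on a stretch of length about $T^\gamma$, which moves the empirical quantile by about $T^{\gamma-1}$. It can also choose one whose residuals have a bias of about $T^{-\psi_*}$ over the whole window. Block medians remove the first effect. No calibration rule can remove the second, because those residuals look like an independent sample from a slightly different distribution.

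**Remark 2 (data splitting).** The upper bounds in Theorems 1 and 2 allow the learner to use the calibration sample. The lower bounds use a learner that reads only $Z_0$, and processes that even satisfy $\rho_k\le Kk^{-a}$. So splitting changes neither exponent. Under $\beta$-mixing, the guarantees for split learners cited in Section 1.2 do not involve $N$ at all.

**Remark 3 (applicability).** Our setting covers split conformal prediction. It also covers EnbPI once its sliding window contains only residuals of the frozen ensemble. It does not cover the initial leave-one-out residuals. Assumption 1 concerns the pairs $(X_t,Y_t)$, whereas Xu and Xie assume mixing only for the errors. Without consistency the residuals depend on the covariates, so some condition on the covariates is needed.

**Remark 4 (infinite families).** Suppose that every set $\{(x,y):|y-f(x)|\le q\}$, with $f$ in the learner's range, lies between two of $N$ fixed sets whose probabilities differ by at most $1/T$. Applying Theorem 4 to these $N$ sets controls all the residual distribution functions at once. Theorem 2(i) therefore holds with this $N$, provided each $F_f$ is continuous. When $\log N=o(\log^2T)$, the error is at most $T^{-1/2+o(1)}$.

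### 3.4 Proof sketch

The upper bounds follow from a version of Theorem 4(i) that also applies to sequences of blocks. For $w\in[0,1]$ and $0\le s\le u$, put $H_w(u,s)=0$ if $2s\le u$, and otherwise
$$H_w(u,s)=\min\{s^2,\ u^2-4(u-s)^2\}+2w(2s-u).$$

**Lemma 1.** Fix $w\in[0,1]$ and $\varepsilon>0$, and let $T\ge T_0(K,a,w,\varepsilon)$. Let $(W_i)$ be stationary with $\alpha_k\le KT^{-aw}k^{-a}$. Let $t=T^u$ be an integer and $S=T^s$, where $0\le s\le u\le1$. There is an event $A$ with $P(A^c)\le T^\varepsilon tS^{-1-a}$ such that, for every measurable $[0,1]$-valued $g$,
$$P\Big(A\cap\Big\{\Big|\sum_{i=1}^t(g(W_i)-Eg(W_i))\Big|\ge S\Big\}\Big)\le e^{-(c_aH_w(u,s)-\varepsilon)\log^2T}.$$

A large sum either has a sizeable part in one short cell, or splits into two halves separated by a long gap. In the second case the halves are nearly uncorrelated outside events that do not depend on $g$. Each halving gains a power of $T$, and there are order $\log T$ halvings. The difficulty is that the exceptional events multiply. We control them by sometimes giving up the gain and requiring only one half to be good, which nearly squares the failure probability.

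The lower bounds follow from a process that occasionally imitates a biased coin.

**Lemma 2.** Fix $0\le u<v\le1$ and $\varepsilon,\kappa>0$. Let $Q$ be the law of $T$ independent signs, of which the first $\lfloor T^v\rfloor$ have mean $b=T^{-u/2-\varepsilon}$ and the rest have mean zero. For large $T$, there are a stationary sequence of signs $\xi$ and a probability law $Q'$ such that $E\xi_0=0$, $\rho_k(\xi)\le\kappa k^{-a}$ for all $k\ge1$, $d_{\rm TV}(Q,Q')\to0$, and
$$\operatorname{Law}(\xi_1,\dots,\xi_T)\ge\omega\,Q',\qquad \omega=e^{-(c_a(v^2-u^2)+\varepsilon)\log^2T}.$$

Independent copies of $\xi$ do not increase $\rho_k$. Among enough copies, the learner can select one that imitates $Q$. Very rare previews of the future let it do so from the training data alone.

## 4. Conclusion and Extension

Under polynomial strong mixing, the cost of calibrating an arbitrary learned predictor is governed by $\log N/\log^2T$. We have found the optimal exponent and the exponent of the empirical quantile, and given an adaptive rule that closes the gap between them. Our rates are exact only up to factors $T^{o(1)}$, and the lower bounds use specially built learners. It remains open to find the lower-order factors, and to treat the leave-one-out residuals in the first window of EnbPI.

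## Appendix A. Proofs

Throughout, $\ell=\log T$. Constants and $o(1)$ terms may depend on the fixed parameters, but not on the process or on $g$.

### A.1 Preliminaries

We use three published facts. For the first two, see Bradley (2005) and Rio (2017). The third is Grothendieck's theorem (Pisier, 2012, Section 2).

- **(F1)** $\alpha(\mathcal A,\mathcal B)\le\rho(\mathcal A,\mathcal B)$. If $\varphi$ is $\mathcal A$-measurable and $\chi$ is $\mathcal B$-measurable, then $|\operatorname{Cov}(\varphi,\chi)|\le4\alpha(\mathcal A,\mathcal B)\|\varphi\|_\infty\|\chi\|_\infty$.
- **(F2)** (Csáki–Fischer.) If the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then $\rho(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i)=\sup_i\rho(\mathcal A_i,\mathcal B_i)$.
- **(F3)** Let $\mathfrak b$ be a bounded real bilinear form on $C(\Omega_1)\times C(\Omega_2)$, with $\Omega_1,\Omega_2$ compact. There are probability measures $\mu,\nu$ such that $|\mathfrak b(\varphi,\chi)|\le2\|\mathfrak b\|\,\|\varphi\|_{L^2(\mu)}\|\chi\|_{L^2(\nu)}$.

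The algebras $L^\infty(\mathcal A)$ and $L^\infty(\mathcal B)$ are spaces of continuous functions on compact sets. By (F1) and (F3), there are finitely additive probabilities $\mu$ on $\mathcal A$ and $\nu$ on $\mathcal B$, vanishing on null sets, with
$$|P(E\cap E')-P(E)P(E')|\le8\alpha(\mathcal A,\mathcal B)\sqrt{\mu(E)\nu(E')}\qquad(E\in\mathcal A,\ E'\in\mathcal B).\tag{A.1}$$

**Lemma A.1.** For each $\pi\in(0,1]$ there are $G\in\mathcal A$ and $G'\in\mathcal B$, each of probability at least $1-\pi$, such that
$$P(E\cap E')\le P(E)P(E')+\frac{8\alpha(\mathcal A,\mathcal B)}{\pi}\sqrt{P(E)P(E')}$$
whenever $E\in\mathcal A$, $E'\in\mathcal B$, $E\subset G$ and $E'\subset G'$.

*Proof.* Take a maximal disjoint family of sets $E_j\in\mathcal A$ with $\mu(E_j)>P(E_j)/\pi$. Each has positive probability, so the family is countable. Its union has probability at most $\pi\sum_j\mu(E_j)\le\pi$. Let $G$ be the complement of the union. By maximality, $\mu(E)\le P(E)/\pi$ for every $E\in\mathcal A$ contained in $G$. Define $G'$ in the same way and apply (A.1). ∎

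### A.2 Proof of Lemma 1

For an integer interval $I$, let
$$M_I(g)=\max_{J\subset I}\Big|\sum_{i\in J}(g(W_i)-Eg(W_i))\Big|,$$
where $J$ ranges over intervals. By (F1) and $a>1$, the sum over $J$ has variance at most $C|J|$. Every initial segment of $I$ is a union of dyadic blocks with at most one block of each size. For each size, the largest absolute block sum has $L^2$ norm at most $C\sqrt{|I|}$. Hence, for $|I|\le T$,
$$P(M_I(g)\ge S)\le C\ell^2|I|/S^2.\tag{A.2}$$

**Proposition A.2.** Let $\Phi:\mathbb R^2\to[0,\infty)$ be twice continuously differentiable, and put $D=(\log2)(\partial_u\Phi+\partial_s\Phi)$. Suppose that, for some $\theta\in(0,1)$, every point with $0\le s\le u\le1$ and $\Phi(u,s)>0$ satisfies
$$2s-u\ge\theta,\qquad \partial_u\Phi\le0,\qquad D\le a(u+w)-\theta.\tag{A.3}$$
Fix $0<\eta<\theta/5$. For $t=T^u$ and $S=T^s$, define
$$\pi_0(t,S)=T^\eta t^{1+\eta}S^{-1-a},\qquad x(t,S,\pi)=t^{\ell^{3/4}}\,\pi^{-\ell^{1/2}}\,e^{-\ell^2\Phi(u,s)}.$$
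Then the following holds for all large $T$. For every interval $I$ of length $t\le T$, every $S\ge1$ and every $\pi\in[\pi_0(t,S),1]$, there is $A\in\sigma(W_i:i\in I)$ such that
$$P(A^c)\le\pi,\qquad P(A\cap\{M_I(g)\ge S\})\le x(t,S,\pi)\quad\text{for all }g.$$

*Proof.* Fix a large $T$ and induct on $t$, for all $S$ and $\pi$ at once. Write $x=x(t,S,\pi)$. If $S>t$, the deviation is impossible. If $\Phi(u,s)=0$, then $x\ge1$. In both cases take $A$ to be the whole space. Otherwise (A.3) holds at $(u,s)$, and it implies $\theta\le s\le u$. All estimates below are uniform over such points.

*Step 1: decomposition.* Let $L=\lceil e^{\ell^{1/3}}\rceil=T^{o(1)}$. Cut $I$ into consecutive cells $I_1,\dots,I_L$ with lengths in $[t/(2L),2t/L]$. For $1<c<L$, let $I_c^-$ and $I_c^+$ be the parts of $I$ before and after $I_c$. Put $S'=(\frac12-\frac1\ell)S$ and $E_c^\pm=\{M_{I_c^\pm}(g)\ge S'\}$. We claim that
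$$\{M_I(g)\ge S\}\subset\bigcup_{c=1}^L\{M_{I_c}(g)\ge S/\ell\}\ \cup\bigcup_{1<c<L}(E_c^-\cap E_c^+).\tag{A.4}$$

Suppose that no cell event occurs and that the centered sum over some $J\subset I$ is at least $S$. Negative sums are symmetric. Add the contributions of the sets $J\cap I_c$ in order, and let $c$ be the first cell at which the total reaches $S/2$. Each contribution is smaller than $S/\ell$ in absolute value. So the sums before and after $I_c$ are both at least $S'$, which proves (A.4).

*Step 2: cells.* For every cell,
$$\pi_0(|I_c|,S/\ell)\le(2/L)^{1+\eta}\ell^{1+a}\pi\le\pi/(8L).$$
We may therefore apply the induction hypothesis to $I_c$ with level $S/\ell$ and failure probability $\pi/(8L)$.

Passing to the cell lowers $u$ by $O(\ell^{-2/3})$ and lowers $s$ by $(\log\ell)/\ell$. Since $\partial_u\Phi(u,s)\le0$, Taylor's formula shows that $\ell^2\Phi$ decreases by at most $O(\ell\log\ell)$. Thus
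$$x\big(|I_c|,S/\ell,\pi/(8L)\big)\le x\,(2/L)^{\ell^{3/4}}(8L)^{\ell^{1/2}}e^{O(\ell\log\ell)}=x\,e^{-(1+o(1))\ell^{13/12}}\le\frac{x}{2L}.$$

*Step 3: the two sides of a cell.* Fix $1<c<L$. We will construct an event $A_c$, not depending on $g$, such that
$$P(A_c^{\,\mathrm c})\le\frac{\pi}{2L},\qquad P(A_c\cap E_c^-\cap E_c^+)\le\frac{x}{2L}.\tag{A.5}$$

Let $t_\pm=|I_c^\pm|=T^{u_\pm}$ and $S'=T^{s'}$. The mixing coefficient between the two sides is at most
$$\tilde\alpha=K(2L)^aT^{-aw}t^{-a}=T^{-a(u+w)+o(1)}.$$
Also $\pi_0(t_\pm,S')\le3^{1+a}\pi_0(t,S)$. Since $0\le\log(t/t_\pm)\le\log(2L)$, Taylor's formula gives
$$\ell^2\Phi(u_\pm,s')=\ell^2\Phi-\ell\log(t/t_\pm)\,\partial_u\Phi-\ell(\log2)\,\partial_s\Phi+O(\ell^{2/3}),$$
where the right side is evaluated at $(u,s)$. Using $\partial_u\Phi\le0$ and $t_-t_+\le t^2/4$, we obtain
$$\ell^2\Phi(u_\pm,s')\ge\ell^2\Phi-O(\ell),\qquad \ell^2\,\frac{\Phi(u_-,s')+\Phi(u_+,s')}2\ge\ell^2\Phi-\ell D-o(\ell).\tag{A.6}$$

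*Case 1: $\pi<T^{-2\eta}$.* Apply the induction hypothesis to both sides with level $S'$ and failure probability $\pi'=T^{\eta/2}\pi$, which lies in the permitted range. This gives events $A_\pm$. Let $A_c=A_-\cup A_+$. Since $t^{-a}\le tS^{-1-a}\le T^{-\eta}\pi$,
$$P(A_c^{\,\mathrm c})\le\pi'^2+\tilde\alpha\le T^{-\eta}\pi\,(1+K(2L)^a)\le\frac{\pi}{2L}.$$
By the first part of (A.6),
$$P(A_c\cap E_c^-\cap E_c^+)\le\sum_\pm x(t_\pm,S',\pi')\le2x\,e^{-\eta\ell^{3/2}/2+O(\ell)}\le\frac{x}{2L}.$$

*Case 2: $\pi\ge T^{-2\eta}$.* Now use $\pi'=\pi/(8L)$. This is permitted because $\pi_0(t_\pm,S')\le3^{1+a}T^{2\eta-\theta}\le\pi'$. Let $A_\pm$ come from the induction hypothesis, and let $G_\pm$ come from Lemma A.1, applied to the two sides with parameter $\pi'$. Put
$$A_c=A_-\cap G_-\cap A_+\cap G_+.$$
Its complement has probability at most $4\pi'=\pi/(2L)$.

Write $p_\pm=P(A_\pm\cap G_\pm\cap E_c^\pm)$ and $x_\pm=x(t_\pm,S',\pi')$. Then $p_\pm\le x_\pm$. By (A.2) and (A.3), also $p_\pm\le T^{-\theta+o(1)}$. The second part of (A.6) and $(8L)^{\ell^{1/2}}=T^{o(1)}$ give $\sqrt{x_-x_+}\le T^{D+o(1)}x$. Lemma A.1 and (A.3) now yield
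$$P(A_c\cap E_c^-\cap E_c^+)\le\Big(\sqrt{p_-p_+}+\frac{8\tilde\alpha}{\pi'}\Big)\sqrt{x_-x_+}\le\big(\sqrt{p_-p_+}\,T^{D}+T^{2\eta-\theta}\big)T^{o(1)}x.$$

If $D\le\theta/2$, the bracket is at most $T^{-\theta/2+o(1)}$. Suppose instead that $D>\theta/2$. The gradient of the nonnegative function $\Phi$ vanishes at its zeros, so $\Phi$ has a positive minimum on the compact set $\{D\ge\theta/2\}\cap[0,1]^2$. Hence $p_\pm\le x_\pm\le e^{-c_0\ell^2}$ for a constant $c_0>0$. Since $D$ is bounded, the bracket is again at most $T^{-\theta/2+o(1)}$. This proves (A.5).

*Step 4: conclusion.* Let $A$ be the intersection of the events from Step 2 and all the $A_c$. Then $P(A^c)\le\pi/8+\pi/2$. By (A.4), $P(A\cap\{M_I(g)\ge S\})\le x/2+x/2$. ∎

**Choice of $\Phi$.** Define a locally Lipschitz function $J$ on $\mathbb R^2$ as follows. For $u<0$, let $J=\max(s,0)^2$. For $u\ge0$, let
$$J(u,s)=\begin{cases}0,&s\le u/2,\\ u^2-4(u-s)^2,&u/2\le s\le3u/5,\\ s^2,&s\ge3u/5.\end{cases}$$
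Then $J_w=J+2w\max(2s-u,0)$ equals $H_w$ on $0\le s\le u$, and it vanishes when $2s\le u$. Almost everywhere,
$$\partial_uJ_w\le0,\qquad(\partial_u+\partial_s)J_w\le2\max(u,s,0)+2w.$$

For $0<\delta\le1/6$, let $\tilde J$ be the convolution of $J_w$ with a smooth probability density supported in the disc of radius $\delta^2$. Put
$$\Phi(u,s)=(1-\delta)c_a\tilde J(u,s-\delta).$$
Suppose $0\le s\le u\le1$ and $\Phi(u,s)>0$. Then $u\ge2s-u>2\delta-3\delta^2\ge3\delta/2$. Moreover $\partial_u\Phi\le0$, and
$$D\le(1-\delta)a(u+w+\delta^2)\le a(u+w)-\delta^2/2.$$
So (A.3) holds with $\theta=\delta^2/2$.

Choose $\delta$ so that $\Phi\ge c_aH_w-\varepsilon/2$ on $0\le s\le u\le1$. Then choose $\eta<\min(\theta/5,\varepsilon/2)$, so that $\pi_0(t,S)\le T^\varepsilon tS^{-1-a}$. If $\pi_0(t,S)>1$, take $A=\varnothing$. Otherwise apply Proposition A.2 with $\pi=\pi_0(t,S)\ge T^{-a}$. The first two factors in $x(t,S,\pi)$ are $e^{O(\ell^{7/4})}$, which proves Lemma 1. ∎

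### A.3 Proof of Lemma 2

Choose $a'>a$ and $\delta>0$ such that $c'=a'/(2\log2)$ satisfies
$$c'(v^2-u^2+2\delta)<c_a(v^2-u^2)+\varepsilon.$$
Put $\beta=2c'(u+\delta)\ell$, and take $T$ so large that $\beta\ge\max(2c',3)$. For real $d\ge1$, let
$$\lambda(d)=\exp(-c'\log^2d-\beta\log d).$$
The function $-\log\lambda$ is increasing and concave.

*Step 1: a sequence with rare long runs.* For every integer interval of length $d$ and each mark $\pm$, place an independent Poisson number of copies of that marked interval, with mean $\lambda(d)/T$. Let $B_j$ be the majority mark among the intervals containing $j$, with ties broken by independent fair coins. Then $B$ is stationary and $EB_j=0$. We claim that, for large $T$,
$$\rho_k(B)\le\epsilon_Bk^{-a}\quad(k\ge1),\qquad\epsilon_B=T^{-a(u+\delta)}.\tag{A.7}$$

Consider one mark. For $r\ge1$, let $V_r^-$ count the intervals that start at $1-r$ and contain $0$. Let $V_r^+$ count those that end at $k+r-1$ and contain $k$. The past of $B$ is determined by the counts $V^-$ of both marks, the intervals ending before $0$, and coins. The analogous statement holds for the future. By (F2), it suffices to bound $\rho(V^-,V^+)$ for one mark.

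Each vector $V^\pm$ has independent Poisson coordinates with means $\nu_r=\bar\lambda(r)/T$, where $\bar\lambda(r)=\sum_{d\ge r}\lambda(d)$. Define the matrix
$$\Gamma(r,r')=\frac{\lambda(r+r'+k-1)}{\sqrt{\bar\lambda(r)\bar\lambda(r')}}.$$
Put $d=r+r'+k-1$. Concavity and monotonicity give
$$\frac{\lambda(d)}{\sqrt{\lambda(r)\lambda(r')}}\le\frac{\lambda(d)}{\lambda(d/2)}\le C2^{-\beta}d^{-a'},\qquad\bar\lambda(r)\ge\frac{r\lambda(r)}{2c'\log r+\beta}.$$
The last bound comes from replacing $-\log\lambda$ by its tangent at $r$ and summing a geometric series. Therefore
$$\Gamma(r,r')\le C\beta2^{-\beta}k^{-a}(rr')^{-1/2-(a'-a)/4}.$$
These entries are square-summable, and $2^{-\beta}=T^{-a'(u+\delta)}$. So the operator norm satisfies $\|\Gamma\|\le\epsilon_Bk^{-a}\le1$ for large $T$.

To see that $\rho(V^-,V^+)\le\|\Gamma\|$, we use the standard Poisson Fock space computation (Last and Penrose, 2017, Chapter 18). Set
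$$e^\pm(z)=\prod_r\big(1+z_r/\sqrt{\nu_r}\big)^{V_r^\pm}e^{-z_r\sqrt{\nu_r}}.$$
Then $Ee^\pm(z)=1$ and $E[e^\pm(z)e^\pm(z')]=e^{\langle z,z'\rangle}$. Given $V^-$, each interval counted by $V_r^-$ is independently counted by $V_{r'}^+$ with probability $\Gamma(r,r')\sqrt{\nu_{r'}/\nu_r}$. The other intervals counted by $V^+$ are independent of $V^-$. Hence $E[e^+(z)\mid V^-]=e^-(\Gamma z)$.

For a finite combination $\chi=\sum_ib_ie^+(z^i)$ with finitely supported $z^i$,
$$\operatorname{Var}\chi=\sum_{p\ge1}\frac1{p!}\Big\|\sum_ib_i(z^i)^{\otimes p}\Big\|^2.$$
The variance of $E[\chi\mid V^-]$ is the same sum with $\Gamma^{\otimes p}$ applied inside each norm. It is therefore at most $\|\Gamma\|^2\operatorname{Var}\chi$. Such combinations are dense in $L^2(\sigma(V^+))$, which proves (A.7).

*Step 2: spreading each $B_j$ over a block.* Let $m=\lceil T^u\rceil$. For $r\le m\ell^2$, give $\{\pm1\}^r$ the uniform law and define
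$$\Lambda(y)=\prod_{i\le r}(1+by_i),\qquad\mathcal Y=\{|\Lambda-1|\le\tfrac14\},\qquad h=(\Lambda-E[\Lambda\mid\mathcal Y])\mathbf 1_{\mathcal Y}.$$
For $r>m\ell^2$, put $h=0$. In both cases $Eh=0$ and $|h|\le\frac12$.

For $r\le m\ell^2$ we have $rb^2\le T^{-\varepsilon}$ and $\log\Lambda=b\sum_iy_i+O(rb^2)$. By Hoeffding's inequality, $\mathcal Y^c$ has probability $o(1/T)$ under both the uniform law and the law with density $\Lambda$. It follows that
$$\|1+h-\Lambda\|_1=o(1/T)\qquad(r\le m\ell^2).\tag{A.8}$$

Let $(\tau_t)$ be independent Bernoulli$(1/m)$ markers, independent of $B$. Each marker starts a new block. Number the blocks so that block $0$ contains time $0$. Given $(\tau,B)$, fill the blocks independently with signs, using the density $1+B_jh$ on block $j$. Call the result $\xi$. It is stationary, because renumbering the blocks does not change the law of $B$. Also $E\xi_0=0$.

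*Step 3: mixing of $\xi$.* Let $\varphi$ and $\chi$ be functions of $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge k}$, each with mean zero and variance one. Time $k$ lies in block $R$, where $R$ is the number of markers in $[1,k]$.

Let $P^\circ$ be the law in which blocks $0$ and $R$ are instead filled with independent fair signs. Then $dP/dP^\circ=\prod_{j\in\{0,R\}}(1+B_jh_j)$, where $h_j$ is $h$ evaluated on block $j$. Put
$$\varphi_1=E^\circ[\varphi\mid\tau],\qquad\varphi_2=E^\circ[\varphi^2\mid\tau]^{1/2},$$
and define $\chi_1,\chi_2$ likewise. The pair $(\varphi_1,\varphi_2)$ depends only on $(\tau_t)_{t\le0}$. By stationarity of $B$, the pair $(\chi_1,\chi_2)$ depends only on $(\tau_t)_{t>k}$. So these two pairs and $R$ are independent. Moreover
$$\tfrac12\varphi_2^2\le E[\varphi^2\mid\tau]\le\tfrac32\varphi_2^2,$$
so $E\varphi_2^2\le2$. The same holds for $\chi$.

*A bound for all lags.* Under $P^\circ$, fix $\tau$ and the contents of blocks $0$ and $R$. Given $B$, the variables $\varphi$ and $\chi$ are independent. Their conditional means $\tilde\varphi$ and $\tilde\chi$ are functions of $(B_j)_{j<0}$ and $(B_j)_{j>R}$, respectively. With expectations and $L^2$ norms taken over $B$, (A.7) gives
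$$|E\tilde\varphi\tilde\chi-E\tilde\varphi\,E\tilde\chi|\le\epsilon_B\|\tilde\varphi\|\|\tilde\chi\|.$$
Expanding the density produces further terms of the form $E[\tilde\varphi B_j\chi']$, where $j\in\{0,R\}$, $\chi'$ is a function of $(B_i)_{i>j}$, and $|\chi'|=|\tilde\chi|$. Applying (A.7) on each side of $j$ and using $EB_j=0$ bounds each term by $2\epsilon_B\|\tilde\varphi\|\|\tilde\chi\|$. The absolute values of their coefficients sum to at most $5/4$.

Now average over the fixed block contents, of which $\varphi$ and $\chi$ use disjoint coordinates. This gives
$$|E[\varphi\chi\mid\tau]-\varphi_1\chi_1|\le4\epsilon_B\varphi_2\chi_2.$$
The same argument with $\chi$ replaced by $1$ gives $|E\varphi_1|\le4\sqrt2\,\epsilon_B$. Since $|E\chi_1|\le\sqrt2$,
$$\rho_k(\xi)\le16\epsilon_B.\tag{A.9}$$

*A bound for long lags.* If $R\ge1$, then $\varphi$ and $\chi$ are independent given $(\tau,B)$. For fixed $\tau$, their conditional means depend on $(B_j)_{j\le0}$ and $(B_j)_{j\ge R}$. With the convention $\rho_0(B)=1$, it follows that
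$$|\operatorname{Cov}(\varphi,\chi\mid\tau)|\le\tfrac32\rho_R(B)\varphi_2\chi_2.$$
Chernoff's bound gives $P(R\le k/(2m))\le e^{-k/(8m)}$. So the expectation of the right side is at most $3e^{-k/(8m)}+3\epsilon_B(2m/k)^a$.

Next, multiply $E[\varphi\mid\tau]$ by the indicator that $[1,k/2]$ contains a marker. Multiply $E[\chi\mid\tau]$ by the indicator that $(k/2,k]$ contains one. The two products depend on $(\tau_t)_{t\le k/2}$ and $(\tau_t)_{t>k/2}$, so they are independent. Because $|E[\varphi\mid\tau]|\le2\varphi_2$ and $|E[\chi\mid\tau]|\le2\chi_2$, each multiplication changes the variable by at most $Ce^{-k/(4m)}$ in $L^2$. The law of total covariance now gives
$$\rho_k(\xi)\le C\big(e^{-k/(8m)}+\epsilon_B(m/k)^a\big).\tag{A.10}$$

Use (A.9) for $k\le m\ell^2$ and (A.10) for larger $k$. Since $\epsilon_Bm^a\le2^aT^{-a\delta}$, we get $\sup_kk^a\rho_k(\xi)\to0$.

*Step 4: the biased stretch.* Let $n=\lfloor T^v\rfloor$. Call $\tau$ *good* if it has markers at $1$ and $n+1$, the number $d(\tau)$ of blocks in $[1,n]$ is at most $3n/m$, and each of these blocks has length at most $m\ell^2$. Given the two markers, the second condition has probability at least $1/2$ by Markov's inequality, and the third has probability $1-o(1)$. So $P(\tau\text{ is good})\ge1/(4m^2)$.

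Given a good $\tau$, consider the event that the only Poisson interval meeting $[1,T]$ is a single copy of $[1,d(\tau)]$ with mark $+$. The mean number of intervals meeting $[1,T]$ is at most $2\sum_dd\lambda(d)<4$. So this event has probability at least $e^{-4}\lambda(3T^{v-u})/T$.

Conditionally on this event, the blocks in $[1,n]$ are independent with density $1+h$. The remaining signs up to time $T$ are independent and fair, because their $B_j$ are fair coins. By (A.8), the conditional law of $(\xi_1,\dots,\xi_T)$ is within $o(1)$ of $Q$ in total variation. Let $Q'$ be the average of these conditional laws over $\tau$, given that $\tau$ is good. Then
$$\operatorname{Law}(\xi_1,\dots,\xi_T)\ge\frac{e^{-4}\lambda(3T^{v-u})}{4m^2T}\,Q'.$$
The negative logarithm of the prefactor is
$$c'\big[(v-u)^2+2(u+\delta)(v-u)\big]\ell^2+O(\ell)\le c'(v^2-u^2+2\delta)\ell^2+O(\ell).$$
By the choice of $a'$ and $\delta$, the prefactor is at least $\omega$ for large $T$. ∎

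### A.4 Upper bounds in Theorems 1, 2 and 4

**Theorem 4(i)** is Lemma 1 with $w=0$ and $u=1$.

**Theorem 2(i).** Choose $s$ with $1-\psi<s<\min(1,1-\psi+\varepsilon)$, so that $H(s)>\gamma^2$. Choose $q_i^\pm$ with
$$F_{f_i}(q_i^\pm)=1-\alpha\pm2T^{s-1}.$$
Apply Theorem 4(i), with a small enough slack, to the $2N$ indicators of $\{|y-f_i(x)|\le q_i^\pm\}$. With probability tending to one, all their empirical means are within $T^{s-1}$ of their expectations. On this event the empirical quantile for every $f_i$ lies in $[q_i^-,q_i^+]$. Whichever predictor is chosen, $\Delta\le2T^{s-1}$. ∎

**Theorem 1(i).** Fix $0<w_*<\sqrt{1-\gamma^2}$, and consider a block length $m\le T^{w_*}$ used by Algorithm 1. Choose $q_i^*$ and $q_{i,m}^\pm$ at which $F_{f_i}$ equals $1-\alpha$ and $1-\alpha\pm2\delta_m$.

Call a block *good for $i$* if the empirical distribution function of its $f_i$-residuals differs from $F_{f_i}$ by less than $\delta_m$ at these three points. By (F1) and Chebyshev's inequality, a block is bad with probability at most $C/\ell^2\le1/4$. In a good block, the lower quantile lies in $[q_{i,m}^-,q_i^*]$ and the upper quantile lies in $[q_i^*,q_{i,m}^+]$.

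Fix a small $\varepsilon'>0$, and let $w$ be $(\log m)/\ell$ rounded down to a multiple of $\varepsilon'$. Only finitely many values of $w$ occur. The odd-numbered blocks form a stationary sequence with coefficients at most $K((2k-1)m)^{-a}\le KT^{-aw}k^{-a}$.

Apply Lemma 1 with slack $\varepsilon'$ to the indicators of bad blocks, taking $t=\lfloor T/(2m)\rfloor$ and $S=t/4$. Here $s=u-o(1)$ and $u+w\ge1-\varepsilon'-o(1)$, so
$$H_w(u,s)=(u+w)^2-w^2+o(1)\ge(1-\varepsilon')^2-w_*^2-o(1).$$
For small $\varepsilon'$ and large $T$, this gives $c_aH_w(u,s)-\varepsilon'>c_a\gamma^2+\varepsilon'$. The exceptional event has probability at most $CT^{\varepsilon'-a(1-w_*)}$. Take a union bound over the $N$ predictors and the $O(\ell)$ block lengths. With probability tending to one, more than half of the retained blocks are good, for every $i$ and every $m\le T^{w_*}$.

On this event, if $\hat f=f_i$, then $q_i^*\in\mathcal I_m\subset[q_{i,m}^-,q_{i,m}^+]$ for all these $m$. Their intersection is nonempty, so the output lies in $\mathcal I_m$ for the largest such $m$, which is at least $T^{w_*}/2$. Thus $\Delta\le2\delta_m\le3T^{-w_*/2}\ell$. Taking $w_*$ close to $\sqrt{1-\gamma^2}$ finishes the proof. ∎

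### A.5 Lower bounds in Theorems 1, 2 and 4

**The instance.** Take $\xi$ from Lemma 2 with parameters $u,v$, slack $\varepsilon'$, and $\kappa=2^{-a}K$. Assume that, for large $T$,
$$\log N\ge\big(c_a(v^2-u^2)+2\varepsilon'\big)\ell^2.\tag{A.11}$$
At each time $t$, toss an independent coin with success probability $p=T^{-2a-2}$. Define the preview $\zeta_t=(\xi_{t+1},\dots,\xi_{t+T})$ on success, and $\zeta_t=0$ otherwise.

We first bound the dependence of $(\xi,\zeta)$. Its future from time $k$ is a function of $(\xi_t)_{t\ge k}$ and independent coins. So it suffices to consider a centered function $\chi$ of $(\xi_t)_{t\ge k}$ with variance one. Enlarge the past by revealing all of $\xi$ whenever a coin in $(-T,0]$ succeeds. The conditional expectation of $\chi$ given this enlarged past has squared norm at most $\rho_k(\xi)^2+Tp$. For $k\le2T$, this gives $\rho_k(\xi,\zeta)\le2\kappa k^{-a}$. For $k>2T$, the past involves only $(\xi_t)_{t\le T}$ and coins, so $\rho_k(\xi,\zeta)\le\rho_{k-T}(\xi)\le2^a\kappa k^{-a}$. In both cases $\rho_k(\xi,\zeta)\le Kk^{-a}$.

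Take $N$ independent copies $(\xi^i,\zeta^i)$. Let the $U_t^i$ be uniform on $(0,1)$ and the $Y_t$ standard normal, all independent of each other and of the copies. Set
$$R_t^i=U_t^i+\mathbf 1\{\xi_t^i=-1\},\qquad X_t=(Y_t-R_t^i,\ \zeta_t^i)_{i\le N}.$$
Let $f_i$ return the coordinate $Y_t-R_t^i$ of $X_t$, so that its residual is $R_t^i$. Assumption 1 holds by (F1) and (F2). A sign with mean $z$ produces a residual with distribution function
$$F^{(z)}(q)=\frac q2+\frac z2\min(q,2-q),\qquad0\le q\le2.$$
In particular, $F_{f_i}=F^{(0)}$ for all $i$.

**The learner.** The learner reads only $X_0$. For each $i$ with a nonzero preview $\zeta_0^i=y$, it accepts $i$ with probability
$$\omega Q'(y)/P\big((\xi_1,\dots,\xi_T)=y\big)\le1.$$
It returns the first accepted predictor, or $f_1$ if there is none.

The indices are accepted independently, each with probability $p\omega$, and $Np\omega\to\infty$ by (A.11). Given acceptance, $(\xi_1^i,\dots,\xi_T^i)$ has law $Q'$. So, up to $o(1)$ in total variation, the calibration residuals are independent. The first $\lfloor T^v\rfloor$ have distribution $F^{(b)}$, where $b=T^{-u/2-\varepsilon'}$, and the rest have distribution $F^{(0)}$. Put
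$$\bar b=b\lfloor T^v\rfloor/T\sim T^{v-u/2-\varepsilon'-1},\qquad c_\alpha=\min(\alpha,1-\alpha).$$

**Theorem 4(ii).** Take $(u,v)=(0,s+2\varepsilon')$ or $(u,v)=(2(1-s)-4\varepsilon',1)$, whichever makes $v^2-u^2$ smaller. As $\varepsilon'\to0$, this quantity tends to $H(s)$, so (A.11) holds for small $\varepsilon'$. Let $g_i(Z_t)=\mathbf 1\{R_t^i<1\}$. For the selected index, $S_T(g_i)=T\bar b/2+O_P(\sqrt T)$. Since $T\bar b\sim T^{s+\varepsilon'}$, the claim follows. ∎

**Theorem 2(ii).** Take $u=0$ and $v$ slightly below $\gamma$, or take $v=1$ and $u$ slightly above $\sqrt{1-\gamma^2}$. Choose the pair with the larger $v-u/2$, and choose $\varepsilon'$ small. Then (A.11) holds, and $v-u/2-\varepsilon'$ is as close to $1-\psi>\frac12$ as we wish. We may therefore assume that $\bar b\sqrt T\to\infty$ and $\bar b\,T^{\psi+\varepsilon}\to\infty$.

Let $q_1=2(1-\alpha)-c_\alpha\bar b$. The empirical distribution function of the residuals at $q_1$ is
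$$F^{(\bar b)}(q_1)+O_P(T^{-1/2})=1-\alpha+\big(\tfrac12c_\alpha+o_P(1)\big)\bar b.$$
With probability tending to one, $\hat q\le q_1$, and then $F_{\hat f}(\hat q)\le1-\alpha-c_\alpha\bar b/2$. ∎

**Theorem 1(ii).** Take $v=1$, $u$ slightly above $\sqrt{1-\gamma^2}$, and $\varepsilon'$ small, so that (A.11) holds and $b\,T^{\psi_*+\varepsilon}\to\infty$. Compare the instance above with a second one, in which the data are i.i.d. and the learner always returns a predictor with residual distribution $F^{(b)}$. The laws of the calibration residuals in the two instances are within $o(1)$ in total variation.

If $|F^{(0)}(q)-(1-\alpha)|\le c_\alpha b/4$, then $\min(q,2-q)\ge3c_\alpha/2$, and so $F^{(b)}(q)-(1-\alpha)\ge c_\alpha b/2$. Hence no value of $\hat q$ has error at most $c_\alpha b/4$ in both instances. The two probabilities of $\{\Delta>c_\alpha b/4\}$ therefore sum to at least $1-o(1)$. ∎

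### A.6 Proof of Theorem 3

*Upper bound.* We may assume $N\le T^{2a}$. Repeat the proof of Theorem 2(i) with $s=2/3$. Since $a>1$, with probability at least $1-2T^{-1/3}$ we have $\hat q\in[q_i^-,q_i^+]$ for the selected $i$, where $F_{f_i}(q_i^\pm)=1-\alpha\pm2T^{-1/3}$.

Let $E_i$ be the event that index $i$ is selected, and let $E_i^\pm=\{|Y_{T+1}-f_i(X_{T+1})|\le q_i^\pm\}$. Adjoining the learner's independent randomness to the past does not change $\alpha_{T+1}$. The $E_i$ are disjoint, so (A.1) and the Cauchy–Schwarz inequality give
$$\sum_i|P(E_i\cap E_i^\pm)-P(E_i)P(E_i^\pm)|\le8\alpha_{T+1}\sum_i\sqrt{\mu(E_i)}\le8K\sqrt N\,T^{-a}.$$
The marginal coverage gap is therefore at most $8K\sqrt N\,T^{-a}+4T^{-1/3}$.

*Lower bound.* Put $\delta=\min\{\frac12,K\sqrt N(T+1)^{-a}\}$. Let the pairs $(\iota_t,\xi_{t+T+1})$, $t\in\mathbb Z$, be i.i.d. as follows. The index $\iota_t$ is uniform on $\{1,\dots,N\}$. Given $\iota_t=i$, the vector $\xi_{t+T+1}\in\{\pm1\}^N$ has independent coordinates, with mean $-\delta$ in coordinate $i$ and mean zero elsewhere.

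Let $\chi$ be a function on $\{\pm1\}^N$, with first-order Fourier coefficients $\hat\chi_i$ under the uniform law. The density of $\xi_{T+1}$ with respect to that law is at least $1/2$, so
$$\operatorname{Var}E[\chi(\xi_{T+1})\mid\iota_0]\le\frac{\delta^2}N\sum_i\hat\chi_i^2\le\frac{2\delta^2}N\operatorname{Var}\chi(\xi_{T+1}).$$
By (F2), the sequence $(\iota_t,\xi_t)$ has $\rho_k\le\delta\sqrt{2/N}$ for $k\le T+1$, and $\rho_k=0$ for larger $k$. Indicators have variance at most $1/4$, so $\alpha_k\le\rho_k/4\le Kk^{-a}$.

Define $Y_t$, $R_t^i$, $X_t$ and $f_i$ as in Section A.5, with $\iota_t$ in place of the previews, and let $\hat f=f_{\iota_0}$. The calibration residuals are i.i.d. with distribution $F^{(-\delta/N)}$. The test residual is independent of them and has distribution $F^{(-\delta)}$. The marginal coverage is therefore
$$EF^{(-\delta)}(\hat q)=\frac{\lceil(1-\alpha)T\rceil}{T+1}-\frac\delta2\Big(1-\frac1N\Big)E\min(\hat q,2-\hat q).$$
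The function $F^{(-\delta/N)}$ is $1$-Lipschitz, and its value at $\hat q$ is a uniform order statistic that tends to $1-\alpha$ in probability. So $E\min(\hat q,2-\hat q)\ge c_\alpha/2$ for large $T$. The coverage is at most $1-\alpha+T^{-1}-c_\alpha\delta/8$. ∎
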